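# A 1.944-Approximation for Metric Facility Location with Ordered Service Installation Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

In facility location with service installation costs, opening facility $i$ costs $f_i$ and installing service $l$ there costs $f_i^l$. Every client pays its distance, in a metric, to an open facility that offers the service it needs. The installation costs are *ordered* if the facilities can be listed so that $f_i^l$ is nondecreasing along the list for every service $l$. Shmoys, Swamy and Levi gave a 6-approximation algorithm for ordered costs.

Under the same assumption, we give a deterministic polynomial-time 1.944-approximation algorithm. The guarantee holds against the natural linear programming relaxation. The algorithm sweeps through the list once and builds polynomially many solutions side by side. Each facility is opened in an evenly spread sample of these solutions, and also in those where it is farthest from everything opened so far. Services are then installed by a threshold rule.

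## 1 Introduction

In uncapacitated facility location (UFL), any open facility can serve any client. Shmoys, Swamy and Levi [15] introduced a model in which a facility must first be equipped for the clients it serves. An instance has facilities $\mathcal F$, clients $\mathcal D$, services $\mathcal S$, and a metric $c$ on $\mathcal F\cup\mathcal D$. Client $j$ needs one service, $g(j)$. A solution opens facilities, paying $f_i$ for facility $i$, and installs services on open facilities, paying $f_i^l$ for service $l$ at $i$. It then sends each client $j$ to a facility $i$ that has service $g(j)$, paying $c_{ij}$. All costs are nonnegative rationals, and their total is to be minimized.

With unrestricted installation costs the problem is as hard as set cover [15]. We work under the assumption of the main theorem of [15], that the installation costs are *ordered*: there is a total order on $\mathcal F$ such that $f_i^l\le f_{i'}^l$ for all services $l$ whenever $i$ precedes $i'$. The opening costs are unrestricted.

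**Applications and Related Work.** The model describes warehouses that stock several products and caches that store several data items [15]. The costs are ordered, for example, when $f_i^l$ is the size of item $l$ times the price of storage at site $i$.

Shmoys, Swamy and Levi obtained the ratio 6 for ordered costs by extending the primal-dual method of Jain and Vazirani [9]. To our knowledge, no smaller ratio has been published for this class. More is known when the installation costs do not depend on the location. For that special case, [15] gives the ratio 2.391, which Xu and Zhang [17] lowered to 1.808. Svitkina and Tardos [16] gave a constant ratio for hierarchies of services of any depth, again with the same costs at every facility.

For UFL, LP rounding [4, 2] led to the ratio 1.488 of Li [11]. Guha and Khuller [6] showed that a ratio below $1.463\ldots$ would imply $\mathrm{NP}\subseteq\mathrm{DTIME}[n^{O(\log\log n)}]$. This bound also applies to our problem, which contains UFL. Hajiaghayi, Mahdian and Mirrokni [7] recently attained it for UFL, building on iterative rounding for $k$-median [3, 14]. Their rounding discards a fractional facility when a nearby one opens. In our setting, the services of the discarded facility may be far more expensive at its replacement.

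**Our Results.** For metric instances with ordered installation costs, we give a deterministic polynomial-time algorithm whose solution costs at most 1.944 times the optimum of the linear relaxation of [15] (Theorem 3.1). Both the approximation ratio and the upper bound on the integrality gap thus drop from 6 to below 2. The result extends to clients with arbitrary positive demands, and it degrades gradually if the ordering holds only approximately.

Our ratio is also below the 2.391 that [15] obtains for location-independent costs, but it does not improve on the 1.808 of [17] in that special case. A gap to the lower bound of 1.463 remains. We have not tried to optimize the running time, which is a large polynomial.

**Our Techniques.** As observed in [15], a service can be moved to an *earlier* facility at no extra installation cost. We therefore want the facilities used by the fractional solution to have earlier open facilities nearby. To arrange this, we visit the facilities in order while maintaining many partial solutions, called *plans*. Each facility is opened in a fraction of the plans proportional to its LP value.

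Some of these openings imitate independent randomized rounding of a scaled LP solution, as in [4, 2]. The others go to the plans in which the facility is farthest from the open set. This second rule gives a dichotomy. If the chosen plans had a facility nearby, then so did all the plans. Otherwise, every one of these openings goes to a plan that had nothing nearby. The second case can recur only until such plans run out. The rule recalls farthest-first traversal [5] and Meyerson's online algorithm [13], but it ranks plans for a single facility.

Services are installed in each plan separately. We use radii in the style of Mettu and Plaxton [12], and we pay for installations out of the clients' savings, as in the greedy algorithm of Jain et al. [8]. The resulting cost is bounded by a sum with one term per client, and each term is a minimum over that client's fractional facilities. The remaining analysis can therefore treat one client at a time, through its distance profile as in [11]. Basic solutions of linear programs keep the number of plans polynomial, an idea also used in [10, 1].

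## 2 A Linear Program

We use the relaxation of [15]:

$$
\begin{aligned}
\min\quad&\sum_i f_iy_i+\sum_{i,l}f_i^ly_i^l+\sum_{i,j}c_{ij}x_{ij}&&\text{(P)}\\
\text{s.t.}\quad&\sum_i x_{ij}\ge1&&\forall j\\
&x_{ij}\le y_i,\qquad x_{ij}\le y_i^{g(j)}&&\forall i,j\\
&x_{ij},\,y_i,\,y_i^l\ge0&&\forall i,j,l.
\end{aligned}
$$

Fix an optimal solution with all variables at most 1. Let $O^*$, $I^*$ and $C^*$ be the three sums in its objective, so that $O^*+I^*+C^*\le OPT$. Let $G_l$ be the set of clients that need service $l$, and write $a^+=\max(a,0)$.

We first cut the fractional solution into pieces of equal weight. Set $\delta=10^{-4}$ and $K=|\mathcal F|/\delta$. A *copy* of a facility has the same location and costs as the original.

**Lemma 2.1.** *In polynomial time we can construct copies $1,\dots,n$, numbered consistently with the order on $\mathcal F$, and a set $F_j$ of exactly $K$ copies for each client $j$, with the following property. Let $J_i^l=\{j\in G_l:i\in F_j\}$. Then*

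$$
\frac1K\sum_{i=1}^nf_i\le(1+\delta)O^*,\qquad
\frac1K\sum_{(i,l):J_i^l\ne\emptyset}f_i^l\le(1+\delta)I^*,\qquad
\frac1K\sum_j\sum_{i\in F_j}c_{ij}\le(1+\delta)C^*.
$$

*Proof.* Make $\lfloor(1+\delta)Ky_i\rfloor$ copies of facility $i$, and offer the first $\lfloor(1+\delta)Kx_{ij}\rfloor$ of them to client $j$. Each client is offered at least $(1+\delta)K-|\mathcal F|=K$ copies. Let $F_j$ consist of any $K$ of these. The first and third bounds are immediate. For the second, a copy of $i$ offered to a client of $G_l$ is among the first $\lfloor(1+\delta)Ky_i^l\rfloor$ copies of $i$. ∎

From now on, $i$ and $h$ denote copies. Thus $f_h^l\le f_i^l$ whenever $h\le i$. A solution on the copies gives a solution to the original instance of no greater cost.

For each pair $(i,l)$ with $J_i^l\ne\emptyset$, let the *radius* $\rho_i^l$ be the least nonnegative solution of

$$
\sum_{j\in J_i^l}(\rho_i^l-2c_{ij})^+=f_i^l. \tag{2.1}
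$$

As a function of the radius, the left side is continuous, piecewise linear, zero at 0 and unbounded. So the radius exists and is easy to compute. For $i\in F_j$, define the *share* and the *adjusted distance*

$$
\theta_{ij}=\bigl(\rho_i^{g(j)}-2c_{ij}\bigr)^+,\qquad \hat c_{ij}=c_{ij}+\theta_{ij}/4 .
$$

By (2.1) and Lemma 2.1,

$$
\frac1K\sum_j\sum_{i\in F_j}\hat c_{ij}\le(1+\delta)\,(C^*+I^*/4). \tag{2.2}
$$

## 3 A Rounding Algorithm

The parameters are

$$
s=1.45,\qquad \eta=0.34,\qquad q=s/K,\qquad T=|\mathcal D|(K+1)^2,\qquad N=KT/\delta .
$$

Note that $q<1$, and that $\eta qN=4930\,T$ is an integer smaller than $N$. We build $N$ plans, indexed by $\omega\in[N]=\{1,\dots,N\}$. Initially no plan has an open copy. We write $c(p,H)$ for the distance from a point $p$ to a set $H$, with $c(p,\emptyset)=\infty$.

**Opening facilities.** For $i=1,\dots,n$ in turn, we choose two sets $A_i,B_i\subseteq[N]$ and open copy $i$ in the plans of $A_i\cup B_i$. For a client $j$ and numbers $u,z\ge0$, let

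$$
W_j^i(u,z)=[N]\setminus\Biggl(\bigcup_{\substack{h\in F_j,\ h\le i\\ \hat c_{hj}<z}}A_h\ \cup\bigcup_{\substack{h\in F_j,\ h\le i\\ \hat c_{hj}<u}}B_h\Biggr).
$$

Let $\mathcal W^i$ be the family of these sets over all $j$, $u$ and $z$. A threshold on the adjusted distance selects one of at most $K+1$ subsets of $F_j$, so $|\mathcal W^i|\le T$. The family contains $[N]=W_j^i(0,0)$. Copy $i$ is processed in two steps.

**A1.** Find a vertex $\xi$ of the polytope

$$
\Bigl\{\xi\in[0,1]^N:\ \sum_{\omega\in W}\xi_\omega=q|W|\ \text{ for all }W\in\mathcal W^{i-1}\Bigr\},
$$

which is nonempty because it contains $(q,\dots,q)$. Let $A_i=\{\omega:\xi_\omega>0\}$, and open $i$ in these plans.

**A2.** In each plan, compute the distance from $i$ to the set of copies now open. Let $B_i$ consist of the $\eta qN$ plans with the largest distances, breaking ties arbitrarily. Let $r_i\in[0,\infty]$ be the smallest of these $\eta qN$ distances. Open $i$ in the plans of $B_i$.

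**Installing services.** This is done separately for each plan $\omega$ and each service $l$. Let $\Delta_i(\omega)$ be the distance from $i$ to the set of copies $h\le i$ that are open in $\omega$. When it is finite, let $\mathsf{nbr}(i)$ be a copy that attains it. We maintain the set $H$ of copies on which $l$ is installed.

**S1.** Install $l$ on every copy $i$ with $\omega\in A_i$ and $J_i^l\ne\emptyset$.

**S2.** Scan the copies with $J_i^l\ne\emptyset$ and $\Delta_i(\omega)<\infty$ in nondecreasing order of

$$t_i=\rho_i^l+\Delta_i(\omega).$$

If $c(i,H)>t_i$ when $i$ is scanned, install $l$ on $\mathsf{nbr}(i)$.

**Assigning clients.** In each plan, client $j$ goes to the closest copy that has service $g(j)$. The analysis shows that one exists. We return the cheapest of the $N$ plans.

The numbers $n$, $K$, $T$ and $N$ are polynomial in the input size, and a vertex of a rational polytope can be found in polynomial time. The algorithm therefore runs in deterministic polynomial time.

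### 3.1 Analysis

We bound the average cost of the plans, beginning with steps A1, A2 and S1.

**Fact 3.1.** *For every $W\in\mathcal W^{i-1}$ we have $|A_i\cap W|\ge q|W|$. Moreover, $|A_i|\le(s+\delta)N/K$.*

*Proof.* The first statement holds because $\xi_\omega\le1$ for all $\omega$. The polytope has at most $T$ equality constraints, so a vertex has at most $T$ fractional coordinates. Since $[N]\in\mathcal W^{i-1}$, at most $qN$ coordinates equal 1. Hence $|A_i|\le qN+T=(s+\delta)N/K$. ∎

**Lemma 3.1.** *Averaged over the plans, the opening cost is at most $(s+\eta s+\delta)(1+\delta)O^*$, and the cost of step S1 is at most $(s+\delta)(1+\delta)I^*$.*

*Proof.* Combine $|A_i|/N\le(s+\delta)/K$ and $|B_i|/N=\eta s/K$ with Lemma 2.1. ∎

All other costs are charged to the clients. The *charge* of client $j$ in plan $\omega$ is

$$
M_j(\omega)=\min\Bigl\{\min_{i\in F_j:\ \omega\in A_i}c_{ij},\ \ \min_{i\in F_j}\bigl(c_{ij}+\rho_i^{g(j)}+\Delta_i(\omega)\bigr)\Bigr\},
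$$

where an empty minimum is $\infty$. The next lemma is the only place where the ordering assumption is used.

**Lemma 3.2.** *Suppose that all charges in plan $\omega$ are finite. Then the plan is feasible, and the cost of step S2 plus the assignment cost is at most $\sum_jM_j(\omega)$.*

*Proof.* Fix a service $l$, and omit $\omega$ from the notation. Once a copy $h$ has been scanned, we have $c(h,H)\le t_h$, because $\Delta_h\le t_h$. For $j\in G_l$, the following statement therefore holds throughout step S2.

> (∗) If $M_j$ is attained in the first inner minimum, or by an already scanned copy in the second, then $c(j,H)\le M_j$.

In the first case, the copy received service $l$ in step S1. In the second case, $M_j=c_{hj}+t_h\ge c_{hj}+c(h,H)\ge c(j,H)$.

Consider the potential

$$\Phi=\sum_{j\in G_l}\min\{M_j,\ c(j,H)\}.$$

It starts at no more than $\sum_{j\in G_l}M_j$, and none of its terms ever increases. When the scan ends, (∗) applies to every $j\in G_l$. These clients can then all be served, and $\Phi$ equals their assignment cost. It remains to show that each installation lowers $\Phi$ by at least its cost.

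Suppose that scanning $i$ causes an installation, and let $j\in J_i^l$. Just before the installation,

$$c(j,H)\ge c(i,H)-c_{ij}>t_i-c_{ij}.$$

If (∗) applies to $j$, then $M_j\ge c(j,H)$. Otherwise $M_j=c_{hj}+t_h$, where $h$ is $i$ or a copy scanned after $i$, so $M_j\ge t_i$. In both cases, the term of $j$ in $\Phi$ is at least $t_i-c_{ij}$.

After the installation, this term is at most $c_{ij}+\Delta_i$. It thus falls by at least $(\rho_i^l-2c_{ij})^+$. By (2.1), $\Phi$ falls by at least $f_i^l$. Since $\mathsf{nbr}(i)\le i$, the installation costs at most $f_i^l$. Summing over the services completes the proof. ∎

We now bound the average charge of a fixed client $j$. Define

$$
X=\min_{i\in F_j}\,(3c_{ij}+\theta_{ij}+r_i),\qquad
\mu(z)=\frac{|\{i\in F_j:\hat c_{ij}<z\}|}{K},\qquad
\pi(a)=1-\eta(e^{sa}-1).
$$

For the moment, $X$ may be infinite.

**Claim 3.1.** *Every plan $\omega$ has $M_j(\omega)\le X$. Every plan $\omega\notin W_j^n(u,z)$ has $M_j(\omega)\le\max(z,4u)$.*

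*Proof.* For $i\in F_j$ we have $c_{ij}+\rho_i^{g(j)}\le3c_{ij}+\theta_{ij}$. Step A2 ensures that $\Delta_i(\omega)=0$ for $\omega\in B_i$, and that $\Delta_i(\omega)\le r_i$ for all other plans. This gives the first statement.

If $\omega\notin W_j^n(u,z)$, then one of two cases holds for some $i\in F_j$. Either $\omega\in A_i$ and $\hat c_{ij}<z$, so that $M_j(\omega)\le c_{ij}<z$. Or $\omega\in B_i$ and $\hat c_{ij}<u$, so that $M_j(\omega)\le3c_{ij}+\theta_{ij}\le4\hat c_{ij}<4u$. ∎

The next claim is the dichotomy described in the introduction.

**Claim 3.2.** *Let $0\le u\le z$ be real numbers with $4u+z\le X$. Then $0\le\pi(\mu(u))\le1$ and*

$$
\frac{|W_j^n(u,z)|}{N}\le e^{-s\mu(z)}\,\pi(\mu(u)).
$$

*Proof.* Write $W^i=W_j^i(u,z)$ and $w_i=|W^i|/N$, so that $w_0=1$. If $i\notin F_j$ or $\hat c_{ij}\ge z$, then $w_i=w_{i-1}$. If $i\in F_j$ and $u\le\hat c_{ij}<z$, then Fact 3.1 gives $w_i\le(1-q)w_{i-1}$.

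Now let $i\in F_j$ with $\hat c_{ij}<u$. By the definition of $X$,

$$
r_i\ge X-3c_{ij}-\theta_{ij}=X-4\hat c_{ij}+c_{ij}>z+c_{ij}.
$$

Consider a plan outside $W^{i-1}\setminus A_i$. When step A2 begins for copy $i$, this plan has an open copy $h\in F_j$ with $c_{hj}\le\hat c_{hj}<z$. The distance from $i$ to $h$ is less than $c_{ij}+z<r_i$, so the plan is not in $B_i$. Hence $B_i\subseteq W^{i-1}\setminus A_i$. Together with Fact 3.1, this gives

$$
w_i\le(1-q)w_{i-1}-\eta q.
$$

To solve these recurrences, let $b_i$ be the number of copies $h\le i$ in $F_j$ with $\hat c_{hj}<z$, and put $\tilde w_i=(1-q)^{-b_i}w_i$. This sequence is nonnegative and nonincreasing. If $i$ is the $k$-th copy of $F_j$ with $\hat c_{ij}<u$, then $b_i\ge k$, so the sequence drops by at least $\eta q(1-q)^{-k}$ at $i$. There are $K\mu(u)$ such copies. Using $1-q\le e^{-q}$ and $qK=s$, we obtain

$$
0\le\tilde w_n\le1-\eta\sum_{k=1}^{K\mu(u)}q(1-q)^{-k}
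=1-\eta\bigl((1-q)^{-K\mu(u)}-1\bigr)\le\pi(\mu(u))\le1 .
$$

Finally, $w_n=(1-q)^{K\mu(z)}\tilde w_n\le e^{-s\mu(z)}\tilde w_n$. ∎

We also need one numerical inequality. Let $\sigma=e^{-s}$ and $\lambda=s(1+\eta)=1.943$.

**Claim 3.3.** *For all $a\in[0,1]$,*

$$
\tfrac{16}{3}\sigma\,\pi(a)+\bigl(e^{-sa}-\tfrac43\sigma\bigr)^+\le\lambda(1-a).
$$

*Proof.* We have $0.23457<\sigma<0.23458$. Hence $\frac{16}3\sigma\eta>0.425$, $\frac{16}3\sigma<1.252$ and $4\sigma<0.9384$. Put $v=e^{sa}\ge1$, so that $\lambda a=1.34\ln v$, and let

$$\psi(v)=1.34\ln v-0.425(v-1).$$

Then $\frac{16}3\sigma\pi(a)+\lambda a\le\frac{16}3\sigma+\psi(v)$. It therefore suffices to show that

$$
\tfrac{16}3\sigma+\psi(v)\le\lambda\qquad\text{and}\qquad4\sigma+\psi(v)+1/v\le\lambda .
$$

The concave function $\psi$ has its maximum at $v=1.34/0.425$, where it is less than $0.624$. Since $1.252+0.624<\lambda$, the first inequality holds.

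The derivative of $\psi(v)+1/v$ is $-(0.425v^2-1.34v+1)/v^2$. It is positive only between the two roots $(1.34\pm\sqrt{0.0956})/0.85$. The maximum over $v\ge1$ is therefore attained at $v=1$ or at the larger root $v=1.9402\ldots$. The values there are $1$ and $1.0039\ldots$. Since $0.9384+1.004<\lambda$, the second inequality holds. ∎

**Lemma 3.3.** *For every client $j$, the charge $M_j(\omega)$ is finite in every plan, and*

$$
\frac1N\sum_{\omega}M_j(\omega)\le\frac\lambda K\sum_{i\in F_j}\hat c_{ij}.
$$

*Proof.* If $X$ were infinite, we could apply Claim 3.2 with $u=z>\max_{i\in F_j}\hat c_{ij}$ and conclude that $\pi(1)\ge0$. But $\pi(1)=1.34-0.34e^{1.45}<0$. So $X$ is finite, and by Claim 3.1 so are the charges. If $X=0$, all charges of $j$ are zero. Otherwise, choose the unit of length so that $X=5$.

Let $P(x)$ be the fraction of plans with $M_j(\omega)>x$. The average charge is $\int_0^5P(x)\,dx$. By Claims 3.1 and 3.2,

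$$
P(x)\le e^{-s\mu(z)}\pi(\mu(u))\quad\text{whenever}\quad0\le u\le z,\quad\max(z,4u)\le x,\quad4u+z\le5 . \tag{3.1}
$$

Under these conditions we also have $0\le\pi(\mu(u))\le1$.

For $0<x<1$, take $u=x/4$ and $z=x$. Then (3.1) gives

$$
P(x)\le\tfrac43\sigma\,\pi(\mu(x/4))+\bigl(e^{-s\mu(x)}-\tfrac43\sigma\bigr)^+ .
$$

Integrating,

$$
\int_0^1P(x)\,dx\le\tfrac{16}3\sigma\int_0^{1/4}\pi(\mu(t))\,dt+\int_0^1\bigl(e^{-s\mu(t)}-\tfrac43\sigma\bigr)^+dt. \tag{3.2}
$$

For $1<x<5$, take $u=(3x+1)/16$ and $z=\min(x,\,5-4u)$. Then $u<1<z$ and $4u\le x$, so (3.1) applies. By convexity, $e^{-sa}-\sigma\le(1-\sigma)(1-a)$ for $a\in[0,1]$. Hence

$$
P(x)\le\sigma\,\pi(\mu(u))+\bigl(e^{-s\mu(z)}-\sigma\bigr)\le\sigma\,\pi(\mu(u))+(1-\sigma)(1-\mu(z)).
$$

As $x$ runs from 1 to 5, $u$ rises from $1/4$ to 1 with slope $3/16$. Meanwhile $z$ rises from 1 to $19/7$ with slope 1, and then returns to 1 with slope $-3/4$. Therefore

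$$
\int_1^5P(x)\,dx\le\tfrac{16}3\sigma\int_{1/4}^1\pi(\mu(t))\,dt+\tfrac73(1-\sigma)\int_1^{19/7}(1-\mu(t))\,dt. \tag{3.3}
$$

Add (3.2) and (3.3). For $t\in[0,1]$, apply Claim 3.3 with $a=\mu(t)$. For $t>1$, use $\frac73(1-\sigma)<1.79<\lambda$. We get

$$
\int_0^5P(x)\,dx\le\lambda\int_0^\infty(1-\mu(t))\,dt=\frac\lambda K\sum_{i\in F_j}\hat c_{ij}. \qquad ∎
$$

**Theorem 3.1.** *For metric facility location with ordered service installation costs, the algorithm runs in deterministic polynomial time and returns a feasible solution of cost at most*

$$1.944\,(O^*+I^*+C^*)\le1.944\cdot OPT.$$

*Proof.* By Lemmas 3.2 and 3.3, every plan is feasible. By the same lemmas and (2.2), the average cost of step S2 and of the assignments is at most $\lambda(1+\delta)(C^*+I^*/4)$. Adding the bounds of Lemma 3.1, the average cost of a plan is at most

$$
(1+\delta)\Bigl[(\lambda+\delta)\,O^*+\bigl(s+\delta+\tfrac\lambda4\bigr)I^*+\lambda\,C^*\Bigr]
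=1.0001\,\bigl[1.9431\,O^*+1.93585\,I^*+1.943\,C^*\bigr].
$$

This is at most $1.944\,(O^*+I^*+C^*)$, and the cheapest plan costs no more than the average. ∎

## 4 Extensions

**Arbitrary Demands.** Suppose that client $j$ has demand $d_j>0$ and pays $d_jc_{ij}$ to use facility $i$. Multiply the term of client $j$ by $d_j$ in the assignment costs of (P) and Lemma 2.1, in (2.1) and (2.2), and in the potential $\Phi$. Lemma 3.2 then gives the bound $\sum_jd_jM_j(\omega)$. Lemma 3.3 concerns a single client and is unaffected. Theorem 3.1 therefore holds with the same ratio.

**Approximately Ordered Costs.** Suppose that we are given an order and a number $\Lambda\ge1$ such that $f_i^l\le\Lambda f_{i'}^l$ for all $l$ whenever $i$ precedes $i'$. Replace the right side of (2.1) by $\Lambda f_i^l$. Lemma 3.2 remains valid because $f^l_{\mathsf{nbr}(i)}\le\Lambda f_i^l$, and the term $I^*/4$ in (2.2) becomes $\Lambda I^*/4$. The rest of the analysis is unchanged, and the ratio is at most $\max(1.944,\ 1.451+0.486\Lambda)$.

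## References

[1] N. Buchbinder and M. Feldman. Deterministic algorithms for submodular maximization problems. *ACM Transactions on Algorithms*, 14(3), 2018.

[2] J. Byrka and K. Aardal. An optimal bifactor approximation algorithm for the metric uncapacitated facility location problem. *SIAM Journal on Computing*, 39(6), 2010.

[3] J. Byrka, Y. Guo, Y. S. Hu, S. Li, Y. Shin, P. Vajanopath, C. Wan and Z. Wang. Iterative randomized rounding for $k$-median in general and Euclidean metrics. arXiv:2610.31229, 2026.

[4] F. A. Chudak and D. B. Shmoys. Improved approximation algorithms for the uncapacitated facility location problem. *SIAM Journal on Computing*, 33(1), 2003.

[5] T. F. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoretical Computer Science*, 38, 1985.

[6] S. Guha and S. Khuller. Greedy strikes back: improved facility location algorithms. *Journal of Algorithms*, 31(1), 1999.

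[7] M. Hajiaghayi, M. Mahdian and V. Mirrokni. Metric facility location at the approximation threshold. arXiv:2611.35229, 2026.

[8] K. Jain, M. Mahdian, E. Markakis, A. Saberi and V. V. Vazirani. Greedy facility location algorithms analyzed using dual fitting with factor-revealing LP. *Journal of the ACM*, 50(6), 2003.

[9] K. Jain and V. V. Vazirani. Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation. *Journal of the ACM*, 48(2), 2001.

[10] D. Koller and N. Megiddo. Constructing small sample spaces satisfying given constraints. *SIAM Journal on Discrete Mathematics*, 7(2), 1994.

[11] S. Li. A 1.488 approximation algorithm for the uncapacitated facility location problem. *Information and Computation*, 222, 2013.

[12] R. R. Mettu and C. G. Plaxton. The online median problem. *SIAM Journal on Computing*, 32(3), 2003.

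[13] A. Meyerson. Online facility location. In *Proceedings of the 42nd IEEE Symposium on Foundations of Computer Science*, 2001.

[14] OpenAI. The approximation threshold for metric $k$-median. Preprint, github.com/openai/math, 2026.

[15] D. B. Shmoys, C. Swamy and R. Levi. Facility location with service installation costs. In *Proceedings of the 15th ACM-SIAM Symposium on Discrete Algorithms*, 2004.

[16] Z. Svitkina and É. Tardos. Facility location with hierarchical facility costs. *ACM Transactions on Algorithms*, 6(2), 2010.

[17] D. Xu and S. Zhang. Approximation algorithm for facility location with service installation costs. *Operations Research Letters*, 36(1), 2008.
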